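# Alarm frequency of conformal e-procedures on hypercontractive Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

On IID data, the Roberts–Shiryaev and MUSUC procedures with threshold $c$ raise alarms with asymptotic frequency at most $1/c$. We ask what happens when the observations are identically distributed but dependent. For a stationary Markov chain with finite mutual information between consecutive observations and hypercontractivity exponent $\theta>0$, the bound becomes $c^{-\theta}$, whatever the conformal e-predictor. If the chain is also reversible and not IID, this exponent is best possible. For first-order Gaussian autoregression with correlation $r$ it equals $(1-|r|)/(1+|r|)$. By contrast, on each of these chains that is not IID, a suitable conformal martingale needs only $O(\ln c)$ observations per alarm.

## 1 Introduction

Vovk [10] introduced two procedures, Roberts–Shiryaev and MUSUC, that use conformal e-values to detect violations of the IID assumption. A conformal e-value depends on the earlier observations only through their bag. The procedures, however, multiply consecutive e-values, so they are sensitive to order. This note asks how often they can be made to raise alarms when the observations keep their distribution and lose only their independence.

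The question concerns both validity and efficiency. If dependence is a nuisance, these alarms are false and we want the worst case over conformal e-predictors. If dependence is what we wish to detect, we want the best case. We bound this quantity for hypercontractive stationary Markov chains with finite mutual information, and we find its exact exponent when the chain is also reversible and not IID.

The bound $1/c$ in [10], and in its expanded version [14], rests on exchangeability. For dependent data, the coverage of split conformal prediction is studied in [8, 15, 2], where the loss due to dependence vanishes asymptotically under mixing conditions. In our problem dependence changes the exponent of $c$, however long the sample. On the side of efficiency, optimal delays for conformal martingales with independent observations are obtained in [3], and conformal martingales for binary Markov alternatives are constructed in [13]. We are not aware of earlier bounds for conformal e-procedures under serial dependence.

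Using hypercontractivity to bound products of *fixed* functions along a Markov process goes back at least to the checkerboard estimates of Guerra, Rosen, and Simon [5]. Such estimates do not cover conformal e-predictors, whose bets may depend on the bag in an arbitrary way. Appendix A shows that this freedom can change the exponent. Our proof keeps the time reversal of [10] and combines a reverse supermartingale with a forward one, a pairing reminiscent of the Lyons–Zheng decomposition [6].

Section 2 proves the upper bound, and Section 3 shows that its exponent is sharp for reversible chains. Section 4 compares the result with what conformal martingales achieve.

## 2 Roberts–Shiryaev procedure

Let $\mathbf Z$ be a standard Borel space and $\pi$ a probability measure on it. We write $\mu(u)$ for $\int u\,d\mu$. Let $p(z,z')$ be the transition density, with respect to $\pi$, of a Markov chain with stationary distribution $\pi$. Call a pair $(a,b)\in(0,1]^2$ *admissible* if

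$$\iint u(z)^a v(z')^b\,p(z,z')\,\pi(dz)\pi(dz')\le\pi(u)^a\pi(v)^b \tag{1}$$

for all nonnegative measurable $u,v$. Pairs with $a+b=1$ are admissible by Hölder's inequality. The *hypercontractivity exponent* of the chain is

$$\theta:=\sup\{a+b-1\mid (a,b)\text{ is admissible}\}\in[0,1].$$

Our standing assumptions are

$$\theta>0,\qquad I:=\iint p\ln p\;d\pi\,d\pi<\infty. \tag{2}$$

They hold for every finite chain with positive transition probabilities [1]. They also hold for the symmetric chain on $\{-1,1\}$ and for first-order Gaussian autoregression, with correlation $r\in(-1,1)$ between neighbours. In these two cases $(a,b)$ is admissible if and only if $(1-a)(1-b)\ge r^2ab$ [4, 7], so that

$$\theta=\frac{1-|r|}{1+|r|}.$$

Fix a change-point $s\ge0$. The observations $Z_1,\dots,Z_s$ are IID with distribution $\pi$. Independently of them, $Z_{s+1},Z_{s+2},\dots$ is the stationary chain.

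Expanding (1) to second order around $u=v=1$ shows that functions of consecutive observations have correlation at most

$$\kappa:=\sqrt{\frac{(1-a)(1-b)}{ab}},$$

which is less than 1 when $a+b>1$. In particular, $\theta=1$ exactly when the chain is IID. By the Markov property,

$$|\operatorname{corr}(X,Y)|\le\kappa^j \tag{3}$$

whenever $X$ is a function of $Z_1,\dots,Z_n$ and $Y$ is a function of $Z_{n+j},Z_{n+j+1},\dots$.

A *conformal e-predictor* is a measurable, permutation-equivariant rule that assigns to the members of each finite sequence in $\mathbf Z$ nonnegative numbers with average 1. Let $E_k$ be the number assigned to $Z_k$ in $(Z_1,\dots,Z_k)$. Let $B_k$ be the bag of $Z_1,\dots,Z_k$ and $\pi_k$ its empirical distribution. Then

$$E_k=e(Z_k),\qquad \pi_k(e)=1, \tag{4}$$

for a function $e\ge0$ determined by $B_k$. Put $S_{m,i}:=E_m\cdots E_i$.

We use the improved forms of the procedures given in [10, Appendix A], started at time $s$. The *Roberts–Shiryaev procedure* with threshold $c>1$ has $\sigma_0:=s$ and alarm times

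$$\sigma_j:=\min\Big\{n>\sigma_{j-1}\ \Big|\ \sum_{i=m}^nS_{m,i}\ge c\text{ for some }m\in\{\sigma_{j-1}+1,\dots,n\}\Big\}. \tag{5}$$

The *MUSUC procedure* has $S_{m,n}$ in place of the sum. Let $A_{s,N}$ be the number of alarms in $J:=\{s+1,\dots,s+N\}$.

**Proposition 1.** *Assume (2), and let $c>1$ and $\epsilon>0$. There is $N_0$ such that, for both procedures, every conformal e-predictor, and all $s\ge0$ and $N\ge1$,*

$$\mathbb E A_{s,N}\le(c^{-\theta}+\epsilon)N\qquad\text{if } s+N\ge N_0, \tag{6}$$

$$\mathbb P\Big(\frac{A_{s,N}}N>c^{-\theta}+\epsilon\Big)\le\epsilon\qquad\text{if }N\ge N_0. \tag{7}$$

The proof also covers the basic procedures of [10], which allow only $m=\sigma_{j-1}+1$. Propositions 1–4 of [10] are the case $\theta=1$ of (7).

As a statement of validity, (7) says that the threshold $c^{1/\theta}$ restores the bound $1/c$. As a limit on efficiency, (6) says that an alarm within $N$ steps of a late change has probability at most $Nc^{-\theta}+o(1)$. Summing over $N$ gives

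$$\liminf_{s\to\infty}\mathbb E(\sigma_1-s)\ge c^\theta/2,$$

even if the e-predictor is designed with knowledge of $s$, $\pi$, and $p$.

Here is the idea of the proof. For IID data, $E_k$ is a fair bet in reversed time. This fails for a Markov chain, since $Z_{k+1}$ helps to predict $Z_k$. We will show that $(a+b-1)\ln E_k$, averaged over the steps that lead to alarms, is nearly dominated by a convex combination of the logarithms of two fair bets. One is made in forward time and the other in reversed time. If alarms have frequency $\alpha$, neither bet can gain more than $\ln(1/\alpha)$ per alarm. This gives $(a+b-1)\ln c\le\ln(1/\alpha)$.

We need three lemmas. Fix an admissible pair with $\gamma:=a+b-1>0$, and a finite measurable partition of $\mathbf Z$ into cells of positive $\pi$-measure. Let $\bar p$ be obtained by averaging $p$ over each product of two cells with respect to $\pi\otimes\pi$. Set

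$$\delta:=\iint p\ln\frac p{\bar p}\,d\pi\,d\pi,\qquad \rho_k:=\max_{\text{cells }C}\frac{\pi_k(C)}{\pi(C)}\ge1.$$

The number $\delta$ is $I$ minus the mutual information between the cells of two consecutive observations. Mutual information is the supremum of its values over finite partitions [9], so $\delta$ can be made arbitrarily small.

The first lemma transfers (1) to the empirical distribution.

**Lemma 1.** *For all nonnegative measurable $u,v$,*

$$\iint u(z)^av(z')^b\,\bar p(z,z')\,\pi_k(dz)\pi(dz')\le\rho_k\,\pi_k(u)^a\pi(v)^b.$$

*Proof.* On each cell $C$ put $\bar u:=\pi_k(u1_C)/\pi(C)$ and $\bar v:=\pi(v1_C)/\pi(C)$. Hölder's inequality gives

$$\int_Cu^a\,d\pi_k\le\rho_k^{1-a}\pi(C)\bar u^a,\qquad\int_Cv^b\,d\pi\le\pi(C)\bar v^b.$$

The left-hand side of the lemma is therefore at most $\rho_k\iint\bar u^a\bar v^b\bar p\,d\pi\,d\pi$. Here $\bar p$ may be replaced by $p$, because $\bar u$ and $\bar v$ are constant on cells. Now apply (1), noting that $\pi(\bar u)=\pi_k(u)$ and $\pi(\bar v)=\pi(v)$. □

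For $k>s$, let $h_k$ be the conditional density of $Z_k$ given $B_k$ with respect to $\pi_k$. Let $g_k$ be the conditional density of $Z_{k+1}$ given $B_k$ with respect to $\pi$. Given $B_k$, the pair $(Z_k,Z_{k+1})$ has density $h_k(z)p(z,z')$ with respect to $\pi_k\otimes\pi$. When treating $h_k,g_k,p,\bar p$ as random variables, we evaluate them at $z=Z_k$ and $z'=Z_{k+1}$. Define

$$\Delta_k:=\mathbb E\big(\ln\rho_k+|\ln h_k|+|\ln g_k|+|\ln(p/\bar p)|\big),\qquad\Delta:=\sum_{k\in J}\Delta_k.$$

These numbers do not depend on the e-predictor.

**Lemma 2.** *For every $\eta>0$ the partition can be chosen so that $\Delta\le\eta N$ whenever $s+N$ is sufficiently large.*

*Proof.* Put $D_k:=\mathbb E\ln h_k$ and $D'_k:=\mathbb E\ln g_k$, with $D'_s:=0$. Both are nonnegative. They are finite because $h_k\le k$ and, by the data processing inequality, $D'_k\le I$.

Let $H_k$ be the Kullback–Leibler divergence of the law of $B_k$ from its law under IID sampling from $\pi$. Thus $H_s=0$. The pairs $(B_k,Z_{k+1})$ and $(B_{k+1},Z_{k+1})$ determine each other. Under IID sampling, $Z_{k+1}$ has conditional law $\pi$ given $B_k$ and $\pi_{k+1}$ given $B_{k+1}$. Applying the chain rule to both pairs, we get

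$$H_k+D'_k=H_{k+1}+D_{k+1},\qquad k\ge s.$$

Summing over $k=s,\dots,s+N-1$ shows that the averages over $J$ satisfy $\bar D\le\bar D'$.

By Lemma 1,

$$\mathbb E\big(h_k^{a-1}g_k^b\,\bar p/p\mid B_k\big)\le\rho_k.$$

Jensen's inequality gives $bD'_k-(1-a)D_k\le\delta+\mathbb E\ln\rho_k$. By (3), each $\pi_k(C)$ has variance $O(1/k)$, so $\mathbb E\ln\rho_k=O(k^{-1/2})$ uniformly in $s$. The average of this over $J$ is $O((s+N)^{-1/2})$. Hence

$$\gamma\bar D\le\gamma\bar D'\le\delta+O\big((s+N)^{-1/2}\big).$$

If $X$ is the likelihood ratio of the true law to another probability measure and $D=\mathbb E\ln X$, Pinsker's inequality gives

$$\mathbb E|\ln X|\le D+2\,\mathbb E(1/X-1)^+\le\chi(D):=D+\sqrt{2D}.$$

Each of $h_k$, $g_k$, and $p/\bar p$ is such a ratio. Since $\chi$ is increasing and concave,

$$\limsup_{s+N\to\infty}\Delta/N\le2\chi(\delta/\gamma)+\chi(\delta).$$

This is less than $\eta$ for small $\delta$. □

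The last lemma constructs the two bets. Let $\mathcal G_k:=\sigma(Z_1,\dots,Z_k)$ be the forward filtration and $\mathcal F_k:=\sigma(B_{k-1},Z_k,Z_{k+1},\dots)$ the reverse one. Terms with zero weight are always understood to be zero.

**Lemma 3.** *Let $k>s$, and let $W$ be any random variable with values in $[0,1]$. There are nonnegative functions $\phi_k,\psi_k$ of $(B_k,Z_k,Z_{k+1})$ such that*

$$\mathbb E(\phi_k\mid\mathcal G_k)\le1,\qquad\mathbb E(\psi_k\mid\mathcal F_{k+1})\le1,$$

*the variables $W\ln\phi_k$ and $W\ln\psi_k$ are integrable, and*

$$\gamma\,\mathbb E(W\ln E_k)\le(1-b)\,\mathbb E(W\ln\phi_k)+b\,\mathbb E(W\ln\psi_k)+\Delta_k.$$

*Proof.* Put

$$w:=\mathbb E(W\mid B_k,Z_k,Z_{k+1}),\qquad \bar w:=\mathbb E(W\mid B_k),$$

$$w_0:=\mathbb E(W\mid B_k,Z_k),\qquad w_1:=\mathbb E(W\mid B_k,Z_{k+1}).$$

All four are positive almost surely on $\{W>0\}$. Let $\phi_k:=w/w_0$ and $\psi_k:=w/w_1$, with $0/0:=0$. The Markov property gives $\mathbb E(w\mid\mathcal G_k)=w_0$ and $\mathbb E(w\mid\mathcal F_{k+1})=w_1$, which proves the two conditional inequalities. Integrability follows from $\mathbb E(W|\ln w|)=\mathbb E(w|\ln w|)\le1$ and the same bound for $w_0$ and $w_1$.

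Condition on $B_k$, take $e$ from (4), and apply Lemma 1 to

$$u:=\big(e^\gamma(h_kw_0)^{1-b}\big)^{1/a},\qquad v:=g_kw_1.$$

We have $\pi_k(h_kw_0)=\pi(v)=\bar w$. Since $\gamma+(1-b)=a$, Hölder's inequality gives $\pi_k(u)^a\le\bar w^{1-b}$. Therefore

$$X:=E_k^\gamma(h_kw_0)^{1-b}(g_kw_1)^b\frac{\bar p}{h_kp}$$

satisfies $\mathbb E(X\mid B_k)\le\rho_k\bar w$. As $X/(\rho_kw)$ is a function of $(B_k,Z_k,Z_{k+1})$, the inequality $\ln x\le x-1$ yields

$$\mathbb E\Big(W\ln\frac X{\rho_kw}\Big)\le\mathbb E\frac X{\rho_k}-\mathbb EW\le0.$$

Finally, on $\{W>0\}$,

$$\frac{E_k^\gamma}{\phi_k^{1-b}\psi_k^b}=\frac X{\rho_kw}\cdot\rho_k\Big(\frac{h_k}{g_k}\Big)^b\frac p{\bar p}.$$

Take logarithms, multiply by $W$, and take expectations. □

*Proof of Proposition 1.* Choose $(a,b)$ so that $\gamma>0$ and $c^{-\gamma}\le c^{-\theta}+\epsilon/2$.

We begin, as in [10], by running the Shiryaev–Roberts procedure backwards. Put $\tau_0:=s+N+1$ and

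$$\tau_j:=\max\Big\{m\in J\ \Big|\ m<\tau_{j-1},\ \sum_{i=m}^{\tau_{j-1}-1}S_{m,i}\ge c\Big\}$$

for as long as this set is nonempty. Call the sets $\{\tau_j,\dots,\tau_{j-1}-1\}$ *blocks*.

The alarms of either procedure provide $A_{s,N}$ disjoint intervals $\{m,\dots,n\}\subseteq J$ with $\sum_{i=m}^nS_{m,i}\ge c$. For such an interval, let $\tau_j$ be the smallest of the $\tau$'s that exceeds $n$. Then $m$ is a candidate for $\tau_{j+1}$, and so $m\le\tau_{j+1}\le n$. Hence there are at least $A_{s,N}$ blocks.

For $m\le i$ in $J$, define the weights

$$q_{m,i}:=\Big(1\wedge\frac1c\sum_{j=m}^iS_{m,j}\Big)-\Big(1\wedge\frac1c\sum_{j=m}^{i-1}S_{m,j}\Big).$$

The weight $q_{m,i}$ is $\mathcal G_i$-measurable, $0\le q_{m,i}\le S_{m,i}/c$, and $\sum_iq_{m,i}\le1$. For a block with left end $m$, the sum of $q_{m,i}$ over the block equals 1.

Fix an event $G$ and $K,L\in\{1,2,\dots,\infty\}$. On $G$, let $\sum^*$ denote summation over the pairs $(m,i)$ such that $i$ lies in a block of length at most $L$ with left end $m$. Outside $G$ the sum is empty. Put $F:=\mathbb E\sum^*q_{m,i}$. At most $N/L$ blocks are longer than $L$, so

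$$\mathbb E(A_{s,N}1_G)\le F+N/L. \tag{8}$$

For each $k\in J$ apply Lemma 3 to

$$W_k:=\sum\nolimits^*q_{m,i}1_{\{m\le k\le i\}},$$

which lies in $[0,1]$ because the blocks are disjoint. Write $\Phi_{m,i}:=\phi_m\cdots\phi_i$ and $\Psi_{m,i}:=\psi_m\cdots\psi_i$. Summing over $k$ and omitting the indices $m,i$, we obtain

$$\gamma\,\mathbb E\sum\nolimits^*q\ln S\le(1-b)\,\mathbb E\sum\nolimits^*q\ln\Phi+b\,\mathbb E\sum\nolimits^*q\ln\Psi+\Delta.$$

Now $S\ge cq$, $\gamma\le b$, and $\ln q\le0$. With $y:=c^\gamma$, it follows that

$$F\ln y\le(1-b)\,\mathbb E\sum\nolimits^*q\ln\Phi+b\,\mathbb E\sum\nolimits^*q\ln\frac\Psi q+\Delta. \tag{9}$$

Next we stop the two supermartingales. For fixed $m$, the process

$$\sum_{j=m}^iq_{m,j}\Phi_{m,j}+\Big(1-\sum_{j=m}^iq_{m,j}\Big)\Phi_{m,i},\qquad i=m-1,\dots,s+N,$$

is a nonnegative supermartingale for $(\mathcal G_{i+1})$ starting from 1. Thus

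$$\mathbb E\Big(\sum_iq_{m,i}\Phi_{m,i}\ \Big|\ \mathcal G_m\Big)\le1. \tag{10}$$

For fixed $i$, the process $(\Psi_{m,i},\mathcal F_m)$, $m=i+1,i,\dots,s+1$, is also a nonnegative supermartingale starting from 1. Let $m(i)$ be the left end of the block containing $i$. It is a stopping time for this process, since $E_m,E_{m+1},\dots$ are $\mathcal F_m$-measurable. Setting $\Psi_{m(i),i}:=0$ when $i$ lies in no block, we have

$$\mathbb E(\Psi_{m(i),i}\mid\mathcal F_{i+1})\le1. \tag{11}$$

In particular, both $\mathbb E\sum^*q\Phi$ and $\mathbb E\sum^*\Psi$ are at most $N$.

For $x>0$ and $q\in(0,1]$,

$$q\ln\frac xq\le q(\ln y-1)+\frac{x\wedge K}y+\frac xK.$$

To check this, write $\ln x=\ln(x\wedge K)+\ln^+(x/K)$ and use $\ln t\le t-1$. Apply this inequality to $q\ln(\Psi/q)$ in (9), and apply its case $q=1$ to $\ln\Phi$. The terms $F\ln y$ cancel, leaving

$$F\le\frac{1-b}y\,\mathbb E\sum\nolimits^*q(\Phi\wedge K)+\frac by\,\mathbb E\sum\nolimits^*(\Psi\wedge K)+\frac NK+\Delta. \tag{12}$$

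Take $K=L=\infty$ and let $G$ be the sure event. Then (8) and (12) give

$$\mathbb EA_{s,N}\le Nc^{-\gamma}+\Delta,$$

and Lemma 2 proves (6).

For (7), take $K$ and $L$ finite. The two sums in (12) are at most $1_G\sum_{m\in J}X_m$ and $1_G\sum_{i\in J}Y_i$, respectively, where

$$X_m:=\sum_{i\in J:\ m\le i<m+L}q_{m,i}(\Phi_{m,i}\wedge K),\qquad Y_i:=(\Psi_{m(i),i}\wedge K)1_{\{m(i)>i-L\}}.$$

The variable $X_m$ lies in $[0,K]$ and is $\mathcal G_{m+L}$-measurable. So the differences $X_m-\mathbb E(X_m\mid\mathcal G_m)$ are orthogonal when their indices differ by at least $L$, and their sum has second moment at most $2LNK^2$. By (10),

$$\mathbb E\Big(1_G\sum_mX_m\Big)\le N\,\mathbb P(G)+K\sqrt{2LN}.$$

The same bound holds for the $Y_i$ by (11), since $Y_i$ is $\mathcal F_{i'+1}$-measurable for all $i'\in J$ with $i'\le i-L$.

Now let $G:=\{A_{s,N}>(c^{-\theta}+\epsilon)N\}$. From (8) and (12),

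$$\frac\epsilon2\,\mathbb P(G)\le K\sqrt{\frac{2L}N}+\frac1K+\frac1L+\frac\Delta N.$$

Choose $K$, $L$, and the partition so that the last three terms total at most $\epsilon^2/4$ for large $N$. Then choose $N_0$ so that the first term is also at most $\epsilon^2/4$. □

## 3 MUSUC procedure

The chain is *reversible* if $p$ is symmetric. In this case the MUSUC procedure already attains the exponent of Proposition 1, both for the frequency of alarms and for the delay.

**Proposition 2.** *Assume (2), let the chain be reversible, and let $\theta<\theta'<1$. There is a conformal e-predictor, depending on the chain and on $\theta'$, for which both procedures satisfy*

$$\lim_{N\to\infty}\mathbb P\big(A_{0,N}\ge Nc^{-\theta'}\big)=1\quad\text{for all sufficiently large }c, \tag{13}$$

$$\lim_{c\to\infty}\ \liminf_{s\to\infty}\ \mathbb P\big(\sigma_1-s\le\lceil c^{\theta'}\rceil\big)=1. \tag{14}$$

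The e-predictor alternates between two bets obtained from a pair of functions violating (1). We analyse it by the usual change of measure from large deviation theory.

*Proof.* Let $a:=(1+\theta')/2$. The pair $(a,a)$ is not admissible, so there are $u_0,u_1\ge0$ with $\pi(u_0)=\pi(u_1)=1$ and

$$R:=\iint u_0(z)^au_1(z')^ap(z,z')\,\pi(dz)\pi(dz')>1.$$

By truncating, adding a small constant, and normalizing, we may assume that both functions are bounded and bounded away from 0. Read their indices modulo 2, and define

$$e_k(z):=\frac{u_k(z)^a}R\int u_{k+1}(z')^ap(z,z')\,\pi(dz').$$

These two functions are also bounded and bounded away from 0. Since $p$ is symmetric, $\pi(e_k)=1$. Our e-predictor assigns to the members of a sequence of length $k$ numbers proportional to their values of $e_k$, so that

$$E_k=\frac{e_k(Z_k)}{\pi_k(e_k)}.$$

Let $Q$ be the law of the Markov chain in which $Z_k$ has density $e_k$ and the transition density at time $k$ is

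$$\frac{u_k(z)^au_{k+1}(z')^ap(z,z')}{R\,e_k(z)}.$$

Symmetry of $p$ makes these requirements consistent. On an interval of $\ell$ steps, the log-likelihood ratio of $Q$ to the original chain is

$$\Lambda=\sum_k\big(2a\ln u_k(Z_k)-\ln e_k(Z_k)-\ln R\big)+O(1).$$

Under $Q$, the even and the odd observations each form a stationary chain. Their transition densities are within constant factors of the two-step density of the original chain. The original two-step chain is ergodic by (3), so these two chains are ergodic as well. As $\ell\to\infty$, we therefore have, $Q$-almost surely and in mean,

$$\frac1\ell\sum_k\ln e_k(Z_k)\to D:=\frac{\pi(e_0\ln e_0)+\pi(e_1\ln e_1)}2,\qquad\frac\Lambda\ell\to\lambda$$

for a constant $\lambda$. Kullback–Leibler divergence is nonnegative, so $\lambda\ge0$ and $\pi(e_k\ln u_k)\le\pi(e_k\ln e_k)$. Hence

$$0\le\lambda\le\theta'D-\ln R<\theta'D.$$

In particular $D>0$, and we can choose $t>1/D$ and $\theta''$ with $t\lambda<\theta''<\theta'$.

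Let $\ell:=\lceil t\ln c\rceil$. Call an interval of length $\ell$ *successful* if the product of the $e_k(Z_k)$ over it is at least $2c$. For large $c$, with $Q$-probability at least $1/2$, an interval is successful and has $\Lambda\le\theta''\ln c$. Under the original chain it is therefore successful with probability at least $c^{-\theta''}/2$.

Take $\lfloor N/\ell\rfloor$ consecutive intervals of length $\ell$ in $J$, and let $T$ be the number of successful ones. For large $c$ and all $N\ge c^{\theta'}$,

$$\mathbb ET\ge\frac{Nc^{-\theta''}}{4\ell}\ge4Nc^{-\theta'},\qquad\operatorname{var}T\le\frac{1+\kappa}{1-\kappa}\,\mathbb ET,$$

where the variance bound comes from (3). We have $\mathbb ET\to\infty$ when $N\to\infty$ with $c$ fixed, and also when $c\to\infty$ with $N=\lceil c^{\theta'}\rceil$. In both cases Chebyshev's inequality gives $\mathbb P(T\ge2Nc^{-\theta'})\to1$, uniformly in $s$.

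It remains to account for the normalization. By (3), $\pi_k(e_k)\to1$ in probability, uniformly in $s$. Discard the intervals on which $\prod_k\pi_k(e_k)>2$. For fixed $c$, their number is $o(N)$ in probability in the setting of (13). In the setting of (14) it is zero with probability tending to 1 as $s\to\infty$.

Every remaining successful interval $\{m,\dots,n\}$ has $S_{m,n}\ge c$. It contains an alarm of each procedure, because if there is none at times $m,\dots,n-1$, there is one at time $n$. This proves (13) and (14). □

For example, Gaussian autoregression with correlation $1/2$ has $\theta=1/3$. The threshold $c^3$ keeps the asymptotic frequency of alarms at most $1/c$ for all e-predictors, and for large $c$ no smaller fixed power of $c$ does.

## 4 Comparison with conformal martingales

It is pointed out in [10, Section 4] that a conformal martingale can use earlier p-values when choosing its bet, while a conformal e-predictor cannot. Proposition 1 lets us measure the cost of this restriction. We only need the following routine construction, in the spirit of [13].

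**Proposition 3.** *Assume (2), let $s=0$, and suppose that the chain is not IID. There are a positive conformal martingale and constants $\iota,M>0$ such that, for every $c>1$, its CUSUM procedure almost surely raises alarms with lower asymptotic frequency at least $\iota/(\ln c+M)$.*

Here the CUSUM procedure is the MUSUC rule with the one-step ratios of the martingale in place of the $E_k$.

*Proof.* Choose cells $C_1,\dots,C_d$ for which $\bar p$ is not identically 1. Let $\bar p_{jj'}$ be its value on $C_j\times C_{j'}$, and let $j_n$ be the index of the cell containing $Z_n$. With independent uniform random numbers $\xi_n$, form the conformal p-values

$$U_n:=\frac{\#\{i\le n\mid j_i<j_n\}+\xi_n\#\{i\le n\mid j_i=j_n\}}n.$$

For IID data they are independent and uniform [12].

Divide $[0,1]$ into consecutive intervals $I_j$ of lengths $\pi(C_j)$. At step $n\ge2$, multiply the capital by $(1+\bar p_{jj'})/2$ if $U_{n-1}\in I_j$ and $U_n\in I_{j'}$. This factor integrates to 1 over $U_n$, so the capital is a conformal martingale. The logarithms of the factors are bounded in absolute value by some $M$.

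Under the chain, $\pi_n(C_j)\to\pi(C_j)$ almost surely. Hence, almost surely, $U_n\in I_{j_n}$ outside a set of times of density zero. By the ergodic theorem, the logarithm of the capital after $N$ steps is $(\iota+o(1))N$, where

$$\iota:=\iint\bar p\ln\frac{1+\bar p}2\,d\pi\,d\pi\ge\frac12\iint\bar p\ln\bar p\,d\pi\,d\pi>0.$$

The alarms cut the first $N$ steps into stretches, and on each stretch this logarithm increases by at most $\ln c+M$. The claim follows. □

On IID data this CUSUM procedure has the same guarantee $1/c$ as the procedures (5) (see [11]). At a common threshold $c$, and for a non-IID chain satisfying (2), the comparison is as follows.

- A conformal martingale that remembers one p-value needs $O(\ln c)$ observations per alarm in the long run. With any conformal e-predictor, the Roberts–Shiryaev and MUSUC procedures need at least $c^\theta$.
- Grouping the observations into consecutive tuples of a fixed length does not close this gap when $s=0$. The tuples form a stationary chain with the same $I$ and, by conditional Jensen's inequality, the same $\theta$.
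- Our bound on the delay after a late change concerns the observations as given. Grouping turns such a change into a change of the marginal distribution, which is outside our model.

## 5 Conclusion

Under (2), Markov dependence replaces $c$ by $c^\theta$ in the validity guarantee of the Roberts–Shiryaev and MUSUC procedures. For reversible chains that are not IID, no larger exponent works for all conformal e-predictors.

For non-reversible chains the upper bound still holds, but we have not determined the best exponent in general. It would also be useful to have explicit rates in Lemma 2 for particular chains.

## A What the bag can reveal

Both examples below have $s=0$ and $r\in(0,1)$.

The first shows that estimates for fixed functions can give the wrong exponent for conformal e-predictors. Let $Z_n=(X_n,Y_n)\in\{-1,1\}^2$, with $\pi$ uniform and

$$p\big((x,y),(x',y')\big):=1+ryx'.$$

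This chain is not reversible. The pairs $(Y_n,X_{n+1})$ are independent of each other and of $X_1$, and each has correlation $r$. By conditional Jensen's inequality, the admissible pairs are those of the symmetric binary chain, so $\theta=(1-r)/(1+r)$.

Take fixed functions $e_k\ge0$ with $\pi(e_k)=1$. Integrate out the pairs $(Y_n,X_{n+1})$ one at a time, using (1) for the binary chain with $a=b=1/(1+r)$. This gives

$$\mathbb E\prod_{k=m}^ne_k(Z_k)^{1/(1+r)}\le1.$$

For fixed functions, then, a product over any given interval reaches $c$ with probability at most $c^{-1/(1+r)}$, an exponent larger than $\theta$.

The bag, however, determines the sign $P_n:=\prod_{i\le n}X_iY_i$. The variables $V_n:=P_nY_n$ satisfy $V_1=X_1$ and $V_{n+1}=V_nY_nX_{n+1}$. They therefore form the symmetric binary chain with correlation $r$.

Take the functions $e_k$ constructed for that chain in the proof of Proposition 2. In a sequence of length $k$, assign to each member $(x,y)$ a number proportional to $e_k(P_ky)$. This is a conformal e-predictor. Its normalizing factor tends to 1 for both values of $P_k$, so the proof of (13) applies unchanged. By using the bag, it attains every exponent $\theta'\in(\theta,1)$.

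The second example shows that hypercontractivity alone does not suffice for Proposition 1. Let $\mathbf Z:=\{-1,1\}^\infty$, and let the coordinates be independent symmetric binary chains with correlation $r$. Hypercontractive inequalities are preserved under products [4]. So (1), written as an expectation over two consecutive observations, still gives $\theta=(1-r)/(1+r)$. But there is no transition density, and the mutual information is infinite.

Almost surely, the limiting average of the coordinatewise products of $Z_i$ and $Z_j$ is $r^{|i-j|}$. The bag $B_n$ therefore determines the unordered pair $\{Z_1,Z_n\}$. An e-predictor that splits its bet between these two observations has $E_n=n/2$ for $n\ge2$. Both procedures then raise an alarm at every step $n\ge2c$.
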